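\documentclass[sigconf,nonacm]{acmart}

\usepackage{amsmath}

\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title{A short proof of order preservation for label-symmetric ranking losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ranking models are commonly fitted to labels of which some have been
flipped. The main theorem of Haddad (2022) says that, for a
label-symmetric loss, such flips only rescale the difference in risk
between two scoring functions. The existing proofs for pairwise losses
split the noisy risk according to the true labels of the two documents
and evaluate the pieces. We give a proof of a few lines which needs no
such decomposition and treats pointwise and pairwise losses together:
a difference of losses is linear in the labels, so only the mean of the
noise matters. The proof gives the exact scaling factor. It agrees with
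the factor originally stated for pointwise losses. For pairwise losses
the stated factor is wrong in general, and we determine all the cases in
which it is right.
\end{abstract}

\maketitle

\section{Introduction}
A learning-to-rank model is selected by comparing the risks of scoring
functions, and these risks are often computed from unreliable labels. It
is therefore useful to know when noise leaves every comparison intact.
Suppose that each binary label is kept with probability $\gamma$ and
flipped otherwise. Haddad \cite[theorem 4.1]{haddad2022} states that if
$\ell(\alpha)+\ell(-\alpha)$ is constant, then the noise multiplies all
differences of risks by $2\gamma-1$, whether the loss $\ell$ is applied
to single documents or to pairs.

In this note, we derive order preservation from one algebraic identity
and one conditional expectation. The argument is the same for both kinds
of risk, allows any distribution over queries, and relies on no earlier
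result.

The original statement needs one correction. The pairwise risk is an
average over pairs with different labels, and noise changes the
probability of such a pair from $m$ to $\tilde m$. The true factor is
$(2\gamma-1)m/\tilde m$, and section \ref{sec:examples} gives a
counterexample to the factor $2\gamma-1$. We prove the corrected identity
under the original hypotheses. It contains the original identity in every
case where that identity is true, and it gives the intended conclusion in
full: for $\gamma>1/2$, the clean and noisy risks order all scoring
functions in the same way.

\section{Related work}
For pointwise losses the result goes back to Ghosh et al.\
\cite[theorem 1]{ghosh2015}, whose proof is already short; see also van
Rooyen et al.\ \cite{vanrooyen2015}. Zamani and Croft \cite{zamani2018}
study symmetric losses in information retrieval. Our simplification
concerns the pairwise case, which takes up most of the proof in
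\cite{haddad2022}.

For a single query, the pairwise identity with the correct factor is also
known. Menon et al.\ \cite{menon2015} obtain it for AUC. Charoenphakdee
et al.\ \cite[theorem 1 and corollary 2]{charoenphakdee2019} obtain it
for all symmetric losses, and theirs is the closest earlier result. Xie
et al.\ \cite[theorem 1]{xie2024} give a compact version of the
calculation for AUC. The arguments in
\cite{charoenphakdee2019,haddad2022,xie2024} share a plan. They regard
each noisy class as a mixture of the two clean classes, expand the risk
over the four pairs of clean classes, evaluate the same-class terms by
exchanging the two documents, and recombine. Applying this plan to label
flips also requires Bayes' rule for the mixture weights, which vary from
query to query. Our proof has none of these steps.

The ingredients we use have precedents. Patrini et al.\
\cite{patrini2016} observe that labels enter a pointwise margin loss only
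through its odd part, and use this to handle noise by correcting a mean.
Cl\'emen\c{c}on et al.\ \cite{clemencon2008} encode a pair by the
difference of its labels, and express the excess bipartite ranking risk
through differences of class probabilities (their example 1).
Dembczy\'nski et al.\ \cite[lemma 3.1]{dembczynski2012} show that
multilabel rank regret depends only on marginal label weights. What we
add is the use of this kind of linearity to prove order preservation for
all label-symmetric losses, with equally labeled pairs requiring no
separate argument.

\section{Background and Notation}
We work in the model of \cite{haddad2022}. A query $Q$ takes the value
$q$ with probability $\nu_q$. Given $Q=q$, the documents $(X_1,Y_1)$ and
$(X_2,Y_2)$ are independent draws from a distribution $\mathbb P_q$ on
$\mathcal X\times\{0,1\}$. Taking $Q$ constant covers both a fixed query
and pairs drawn without regard to queries. Write
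$C=(Q,X_1,Y_1,X_2,Y_2)$ for the clean data. The observed label
$\tilde Y_i$ equals $Y_i$ with probability $\gamma\in[0,1]$ and $1-Y_i$
otherwise, the flips being independent of each other and of $C$.

Let $\mathcal F$ be a class of measurable scoring functions
$\mathcal X\to\mathbb R$, and let $\ell:\mathbb R\to[0,\infty)$ be a
measurable loss. Each kind of risk is built from a score $T_f$ and a sign
$S\in\{-1,0,1\}$:
\begin{align*}
  \text{pointwise:}\quad & T_f=f(X_1), && S=2Y_1-1,\\
  \text{pairwise:}\quad & T_f=f(X_1)-f(X_2), && S=Y_1-Y_2.
\end{align*}
Define $\tilde S$ in the same way from the observed labels. In both cases
the clean and noisy risks of \cite{haddad2022} are
\begin{align*}
  L(f)&=\mathbb E[\ell(ST_f)\mid S\neq0],\\
  \tilde L(f)&=\mathbb E[\ell(\tilde ST_f)\mid \tilde S\neq0].
\end{align*}
Put $m=\mathbb P(S\neq0)$ and $\tilde m=\mathbb P(\tilde S\neq0)$. These
must be positive for the risks to be defined. For the pointwise risk,
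$m=\tilde m=1$.

\begin{remark}
As in \cite{haddad2022}, we assume that $f(X_1)$ has a density for each
$f\in\mathcal F$. Its law then has no atoms under any $\mathbb P_q$ with
$\nu_q>0$, so $T_f\neq0$ almost surely for both kinds of risk. This is
our only use of the assumption.
\end{remark}

\begin{definition}[order preservation]
The loss $\ell$ is \textit{order-preserving with factor $\kappa$} if, for
all $f,g\in\mathcal F$,
\begin{align}\label{eq:order}
  \tilde L(f)-\tilde L(g)=\kappa\,(L(f)-L(g)).
\end{align}
\end{definition}

Any positive factor makes the two risks order $\mathcal F$ identically.
Definition 3.1 of \cite{haddad2022} asks for $\kappa=2\gamma-1$ under
every distribution.

\begin{definition}[label symmetry]
The loss $\ell$ is \textit{label-symmetric} if there is a constant $c$
with $\ell(\alpha)+\ell(-\alpha)=c$ whenever $\alpha\neq0$.
\end{definition}

Examples are the 0-1 loss $\mathbb I(\alpha<0)$, whose pairwise risk is
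one minus the AUC, and the sigmoid loss $1/(1+e^{\alpha})$.

\section{Order preservation}
We first prove the main theorem. We then compare its factor with
$2\gamma-1$ and record the consequence for empirical risk minimization.

\subsection{Label-symmetric losses}
The idea is to subtract the losses of two scoring functions before taking
any expectation. The difference is a linear function of the sign, even
when the sign is zero.

\begin{theorem}\label{thm:main}
For both the pointwise and the pairwise risk, a label-symmetric loss is
order-preserving with factor
$$\kappa=(2\gamma-1)\,m/\tilde m.$$
\end{theorem}

\begin{proof}
Let $D=\ell(T_f)-\ell(T_g)$, a bounded function of $C$. Since $T_f$ and
$T_g$ are almost surely nonzero, label symmetry gives
\begin{align}\label{eq:linear}
  \ell(sT_f)-\ell(sT_g)=sD\qquad\text{for } s\in\{-1,0,1\}.
\end{align}
A flip negates $Y_i-\frac12$, and $S$ is a linear combination of these
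centered labels, so
\begin{align}\label{eq:mean}
  \mathbb E[\tilde S\mid C]=(2\gamma-1)S.
\end{align}
Using (\ref{eq:linear}), then (\ref{eq:mean}), then (\ref{eq:linear})
again,
\begin{align*}
  \tilde m\,(\tilde L(f)-\tilde L(g))
  &=\mathbb E[\tilde SD]=(2\gamma-1)\,\mathbb E[SD]\\
  &=(2\gamma-1)\,m\,(L(f)-L(g)).\qedhere
\end{align*}
\end{proof}

The affine relation found in earlier work is a special case. The proof
applies with $g=-f$, whose risks are $c-L(f)$ and $c-\tilde L(f)$, and
yields
$$\tilde L(f)-c/2=\kappa\,(L(f)-c/2).$$

\begin{remark}
The proof uses only (\ref{eq:mean}) and the fact that $T_f,T_g\neq0$
almost surely. As long as these hold, the two documents may be dependent
or differently distributed, and the flips may be correlated. The
exchange of documents used in earlier proofs is not available in that
generality.
\end{remark}

\begin{remark}
Suppose that the labels $0$ and $1$ are flipped with different
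probabilities $e_0$ and $e_1$. Then
$\mathbb E[\tilde Y_i\mid C]=e_0+(1-e_0-e_1)Y_i$, and the term $e_0$
cancels in $\tilde Y_1-\tilde Y_2$. So for the pairwise risk,
(\ref{eq:mean}) and the theorem hold with $1-e_0-e_1$ in place of
$2\gamma-1$. The pointwise theorem does not extend in this way; see
section \ref{sec:limits}.
\end{remark}

\subsection{The scaling factor}
For the pointwise risk, theorem \ref{thm:main} gives $\kappa=2\gamma-1$,
as stated in \cite{haddad2022}. It gives the same factor for the
unnormalized pairwise risks $mL$ and $\tilde m\tilde L$, in which equally
labeled pairs are charged zero loss. For the conditional pairwise risk,
the factor depends on the prevalences $p_q=\mathbb P_q(Y=1)$.

\begin{proposition}\label{prop:factor}
For the pairwise risk,
$$\tilde m=m+2\gamma(1-\gamma)\,\mathbb E[(2p_Q-1)^2].$$
Hence, if $\ell$ is label-symmetric and $L(f)\neq L(g)$, then
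(\ref{eq:order}) holds for $f,g$ with $\kappa=2\gamma-1$ exactly when
$\gamma\in\{0,\frac12,1\}$ or $p_Q=\frac12$ almost surely.
\end{proposition}

\begin{proof}
Two labels pass from agreement to disagreement, or the reverse, when
exactly one is flipped. This has probability $r=2\gamma(1-\gamma)$, so
$$\tilde m=(1-r)m+r(1-m)=m+r(1-2m).$$
As $m=\mathbb E[2p_Q(1-p_Q)]$, we have $1-2m=\mathbb E[(2p_Q-1)^2]$.
By theorem \ref{thm:main}, the factor equals $2\gamma-1$ exactly when
$\gamma=\frac12$ or $\tilde m=m$.
\end{proof}

The discrepancy comes from the last display of the proof in
\cite{haddad2022}. That step needs the probabilities of the clean labels
given the noisy ones. The weights $\gamma^2$, $(1-\gamma)^2$ and
$\gamma(1-\gamma)$ used there are those of the noisy labels given the
clean ones.

For a single query, $m=2\operatorname{Var}(Y_1)$ and
$\tilde m=2\operatorname{Var}(\tilde Y_1)$, so
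\begin{align*}
\kappa&=\operatorname{Cov}(Y_1,\tilde Y_1)/\operatorname{Var}(\tilde Y_1)\\
&=\mathbb P(Y_1=1\mid\tilde Y_1=1)-\mathbb P(Y_1=1\mid\tilde Y_1=0).
\end{align*}
This is the factor in \cite[corollary 2]{charoenphakdee2019}.

\subsection{Finite sample results}
Order preservation turns a uniform deviation bound for the noisy risk
into a bound on the clean excess risk. The deduction is standard
\cite{charoenphakdee2019b,haddad2022}; we include it to show where the
corrected factor enters.

\begin{corollary}
Let $\ell$ be label-symmetric, let $\gamma>1/2$, and let $\tilde L_n$ be
any estimate of $\tilde L$. If $f_n\in\mathcal F$ satisfies
$\tilde L_n(f_n)\le\inf_{\mathcal F}\tilde L_n+\epsilon_n$, then
$$L(f_n)-\inf_{\mathcal F}L\le
\frac{\tilde m}{(2\gamma-1)m}
\Big(2\sup_{\mathcal F}|\tilde L_n-\tilde L|+\epsilon_n\Big).$$
\end{corollary}

\begin{proof}
For each $g\in\mathcal F$, replacing $\tilde L$ by $\tilde L_n$ at $f_n$
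and at $g$ shows that $\tilde L(f_n)-\tilde L(g)$ is at most the
expression in large parentheses. Apply theorem \ref{thm:main} and take
the supremum over $g$.
\end{proof}

Thus the correction does not affect consistency. It does affect the
pairwise bound: for fixed $\gamma\in(1/2,1)$, proposition
\ref{prop:factor} shows that $\tilde m/m\to\infty$ as relevant documents
become rare.

\section{Examples}\label{sec:examples}
The following exact computations show that the correction is needed and
mark the limits of the theorem. Throughout, $X$ is uniform on $(0,1)$,
$\ell$ is the 0-1 loss, $f(x)=x$ and $g(x)=-x$. Both scores have
densities.

\subsection{The pairwise factor is not $2\gamma-1$}\label{sec:counter}
Take one query with $Y=\mathbb I(X>3/4)$, and let $\gamma=3/4$. The clean
pairwise risks are $L(f)=0$ and $L(g)=1$. We compute the noisy risks
without using theorem \ref{thm:main}. By Bayes' rule,
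$$\mathbb P(Y=1\mid\tilde Y=1)=\tfrac12,\qquad
\mathbb P(Y=1\mid\tilde Y=0)=\tfrac1{10}.$$
Given that the observed labels differ, the clean labels are in the
opposite order with probability $1/20$, and then $f$ incurs loss $1$.
They are equal with probability $1/2$, and then $f$ incurs loss $1$ half
of the time. Otherwise $f$ incurs no loss. So $\tilde L(f)=3/10$ and
$\tilde L(g)=7/10$. The factor is $2/5$, whereas $2\gamma-1=1/2$. Theorem
\ref{thm:main} gives $2/5$, since $m=3/8$ and $\tilde m=15/32$.

\subsection{Two settings where the order can reverse}\label{sec:limits}
The pairwise risk conditions on $S\neq0$ after pooling the queries.
Conditioning within each query and then averaging with the weights
$\nu_q$ defines a different risk, whose order need not be preserved. Keep
$\gamma=3/4$. Give weight $6/11$ to the query of section
\ref{sec:counter}, and weight $5/11$ to a query with
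$Y=\mathbb I(X<1/2)$. The second query is balanced, so its factor is
$1/2$. The averaged risk of $g$ minus that of $f$ is
$\frac6{11}-\frac5{11}>0$ with clean labels, but with noisy labels it is
$$\tfrac6{11}\cdot\tfrac25-\tfrac5{11}\cdot\tfrac12=-\tfrac1{110}<0.$$

For the pointwise risk, the assumption of equal flip probabilities cannot
be dropped, although footnote 1 of \cite{haddad2022} suggests that it
can. Let $Y$ be independent of $X$ with $\mathbb P(Y=1)=3/5$, and take
$e_0=0$ and $e_1=1/3$. Then $\mathbb P(\tilde Y=1)=2/5$. The risks of $f$
and $g$ are $2/5$ and $3/5$ with clean labels, and $3/5$ and $2/5$ with
noisy labels.

\section{Conclusion}
For a label-symmetric loss, the difference between the losses of two
scoring functions is linear in the centered labels, and noise multiplies
their conditional means by $2\gamma-1$. These two facts prove order
preservation for pointwise and pairwise risks at once. The only further
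factor, $m/\tilde m$, comes from normalizing by the probability that two
labels differ.

The argument does not cover NDCG or MAP, whose normalizations depend on
the realized labels of each list and make them nonlinear in those labels.

\end{document}
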